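# Tracing Individuals from Feature Lists: The Privacy Threshold of Distributed Sparse Feature Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many feature indices a client can report before the report reveals who is in its dataset. The client holds $m$ samples from a sparse linear model with $p$ independent Gaussian features and sends $L$ indices to a server. Counting bits shows that membership is hidden when $L\ll m/\log p$, and this is known to be tight for top-$L$ selection of column means. We prove that membership stays hidden whenever $L\ll(m/\log p)^2$, for every selector that is unaffected by rotating the samples and by rescaling or relabeling the features. This covers the LASSO, the debiased LASSO, orthogonal matching pursuit and best subset selection on standardized columns, with no added noise. The order is optimal: above it, a linear-time test traces individuals from the debiased LASSO list, for any regularization and signal strength. Attaching one sign bit to each index lowers the threshold back to $m/\log p$.

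**Index Terms.** Distributed Learning, Debiased LASSO, Sparse Feature Selection, Membership Inference, Privacy

## I. Introduction

Hospitals and genetics laboratories often need to learn from records that they may not pool. Barghi, Najafi and Motahari [1] proposed an economical way to select features in this situation. Each client computes a debiased LASSO estimator [2] and reports the indices of its large coordinates, and the server takes a majority vote. They describe the scheme as privacy-preserving, because no raw record leaves a client. In this work, we ask when this is true: can a server that knows a person's record tell from the list whether that person was in the sample?

There are two reasons for concern. First, a list contains false positives, and these are determined by the chance features of the sampled individuals. Second, the general guarantee for short messages is weak. A list of $L$ indices has about $L\log p$ bits, spread over $m$ records, so it is certainly safe when $L\ll m/\log p$. Bafna and Ullman [3] showed that individuals can be traced from the indices of the $L$ largest column means as soon as $L$ exceeds this order.

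We show that feature selection is quadratically safer. Standard selectors do not reveal whether a feature was chosen for a positive or a negative association. They also ignore the units and the names of the features. Together with rotation invariance, these symmetries suffice for privacy up to $L\asymp(m/\log p)^2$, whatever else the selector does. We also give a matching attack. Table I summarizes the results.

**Table I.** List lengths at which membership is hidden or exposed.

| Message | Hidden if | Exposed if |
|---|---|---|
| Largest column means [3] | $L\ll m/\log p$ | $L\gg m/\log p$ |
| Debiased LASSO, indices and signs | $L\ll m/\log p$ | $L\gg m/\log p$ |
| **Debiased LASSO, indices only** | $L\ll (m/\log p)^2$ | $L\gg (m/\log p)^2$ |
| **Any symmetric selector** | $L\ll (m/\log p)^2$ | depends on the selector |

### A. Related Works

Voting on index sets is studied further in [4], [5]. Fonseca and Nadler [4] also propose sending signs, which improves recovery in their simulations at little communication cost. Our results give the privacy cost of that change.

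Tracing attacks originate with Homer et al. [6], and their limits are analyzed in [7], [8]. Correlations among features can strengthen them [9]. The closest work to ours is [3], whose one-sided selection rule reveals the direction of every reported deviation. The counting bound is the standard individual-sample information bound, as in [10]. Differentially private support recovery [11] gives a stronger, worst-case guarantee through randomized algorithms designed for that purpose. Our guarantee is distributional and applies to ordinary selectors.

One of our tools is the dimension-free stability of Maxwell's characterization of Gaussians. It was recently established in the language of quantum state testing by Briët et al. [12]; see also [13], [14]. We combine it with the conditioning argument of information-theoretic de Finetti theorems [15]. The classical finite de Finetti bounds for rotatable matrices [16] do not apply here, since they need $p\ll m$. Lemma 4 is an elementary instance of the approximate independence of permutation mixtures [17]. The second moment over signs in Lemma 5 is in the spirit of number partitioning [18].

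Section II states the problem and the main theorem. Section III describes the attack, Section IV contains the analysis, and Section V concludes.

## II. Problem Setting and Main Results

Let $n$ samples be divided equally among $N$ clients, and put $m=n/N$. A given client holds
$$Y=X\theta^*+\omega ,$$
where $X\in\mathbb R^{m\times p}$ has i.i.d. $\mathcal N(0,1)$ entries and $\omega\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma>0$. The vector $\theta^*$ has support $T$ of size $s_0$. This is the model of [1] with identity covariance.

A *selector* maps $(X,Y)$, possibly at random, to a list $\mathcal F\subseteq[p]$. We call it *symmetric* if the following hold for the conditional law of the list given the data.

1. It is unchanged when $(X,Y)$ is replaced by $(OX,OY)$, for any orthogonal matrix $O$.
2. It is unchanged when a column of $X$ is multiplied by a nonzero real number.
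3. Permuting the columns of $X$ permutes the list accordingly.

Our main example is the selector of [1], run on the matrix $\tilde X$ obtained by rescaling each column of $X$ to norm $\sqrt m$. For $\lambda>0$, let
$$\hat\theta=\arg\min_\theta\|Y-\tilde X\theta\|_2^2+\lambda\|\theta\|_1,\qquad \hat\theta^d=\hat\theta+\frac1mM\tilde X^T(Y-\tilde X\hat\theta).\tag{1}$$
The *debiased LASSO list* consists of the coordinates with $|\hat\theta^d_k|\ge\tau$, or of a prescribed number of coordinates with the largest $|\hat\theta_k^d|$. Here $M$ is either $I$ or the nodewise LASSO estimate used in [1], whose penalty is a large constant times $\sqrt{\log p/m}$. This selector is symmetric. So are the LASSO, orthogonal matching pursuit, marginal screening and best subset selection, when run on $\tilde X$ with ties broken at random.

The server knows $\theta^*$, $\sigma$, the selector and the full record of a target. The target is either a member $(x_1,y_1)$ of the sample or an independent outsider $(x',y')$ from the same population. The best achievable difference between detection and false alarm probabilities is
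$$\mathrm{Adv}=\mathrm{TV}\big(\mathcal L(x_1,y_1,\mathcal F),\ \mathcal L(x',y',\mathcal F)\big),$$
where $\mathcal L$ denotes the law. The other clients' lists are independent of these variables. Seeing them, and the outcome of the vote, does not change $\mathrm{Adv}$.

**Theorem 1 (Main Results).** *Let $m,p\to\infty$ with $\log p=o(m)$. The parameters $\theta^*,\sigma,\lambda,\tau$ and $L\geq1$ may vary along the sequence. Fix $\alpha\in(0,1)$. The bounds on $|\mathcal F|$ below need only hold with probability tending to one.*

- ***(privacy)*** *Suppose $s_0=o(m)$ and $|\mathcal F|\le L\le(p-s_0)/2$. If $L\ll(m/\log p)^2$, then $\mathrm{Adv}\to0$ for every symmetric selector.*
- ***(tracing)*** *Suppose $\mathcal F$ is the debiased LASSO list, $m\le p^{1-\alpha}$ and $L\le|\mathcal F|\le p^{1-\alpha}$. If $L\gg(m/\log p)^2$, then $\mathrm{Adv}\to1$.*
- ***(signs)*** *Suppose the debiased LASSO list is sent together with $\mathrm{sgn}(\hat\theta^d_k)$ for $k\in\mathcal F$. Then $\mathrm{Adv}\to0$ if $|\mathcal F|\le L\ll m/\log p$. Under the size conditions of the tracing part, $\mathrm{Adv}\to1$ if $L\gg m/\log p$.*

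In [1], lists have length $O(\log p)$ and the network size satisfies $m\gtrsim s_0\log p$. Theorem 1 specializes to that regime as follows.

**Corollary 1.** *Let $s_0=O(\log p)$ and $\log p\ll m\le p^{1-\alpha}$, and let the debiased LASSO list have length $\Theta(\log p)$. Then $\mathrm{Adv}\to0$ if $N\ll n/\log^{3/2}p$, and $\mathrm{Adv}\to1$ if $N\gg n/\log^{3/2}p$.*

Thus the network size condition of [1] implies privacy when $s_0\gg\sqrt{\log p}$. For bounded $s_0$, it admits networks in which almost every member can be traced.

We first prove the tracing and sign statements. For privacy, we show that a member's record, given the list, is nearly a mixture of centered Gaussians (Theorem 2). We then show that averaging over signs and labels makes each such Gaussian nearly standard (Theorem 3).

## III. The Proposed Attack

Every listed column has a correlation of order at least $\sqrt{\log p/m}$ with the LASSO residual. If the signs are known, the server can add up the resulting shifts in a member's features. Their sum has order $L\sqrt{\log p/m}$, against noise of order $\sqrt L$. Without signs, the server can add up the squared features. Their sum is displaced by order $L\log p/m$, in a direction that depends on the member.

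> **Algorithm 1: Tracing from an unsigned list**
>
> **Input:** a list $\mathcal F$, the target's features $x$, and a level $K$.
>
> Compute $Q=\sum_{k\in\mathcal F}x_k^2$.
>
> Output "member" if $\big|Q-|\mathcal F|\big|>K\sqrt{|\mathcal F|}$, and "outsider" otherwise.

The test needs neither the target's response nor $\theta^*$, $\sigma$, $\lambda$ or $\tau$.

## IV. Performance Analysis

### A. Specific Notations

We write $\gamma$ for the standard Gaussian law in any dimension, and $g$ for a standard normal variable. The letters $c,C$ denote positive absolute constants. For an index set $J$, $x_J$ is a subvector, $X_J$ is a set of columns, and $\Gamma_J$ is a principal submatrix of a square matrix $\Gamma$. The operator norm is $\|\cdot\|$, and $\circ$ is the entrywise product. Let
$$\varphi(t)=t-1-\log t,\qquad \Phi(\Gamma)=\mathrm{tr}\,\varphi(\Gamma)=2\,\mathrm{KL}(\mathcal N(0,\Gamma)\,\|\,\gamma).$$
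Since $(t-1)^2\le C(\varphi(t)+\varphi(t)^2)$, we have
$$\|\Gamma-I\|_F^2\le C(\Phi(\Gamma)+\Phi(\Gamma)^2).\tag{2}$$

The matrix $W=[X,\omega/\sigma]$ has i.i.d. standard Gaussian rows $z_1,\dots,z_m$. Each record is an invertible linear function of its row, so
$$\mathrm{Adv}=\mathbb E\,\mathrm{TV}(\mathcal L(z_1\mid\mathcal F),\gamma).\tag{3}$$
We use the VC inequality [19, Thm. 8.3.23]: over a class of sets of VC dimension $d$, the expected largest error of empirical frequencies from $k$ independent samples is at most $C\sqrt{d/k}$.

### B. Analysis of the Attack

With probability tending to one, all sample correlations between distinct columns are below the nodewise penalty. The nodewise estimate then equals $I$, so we may assume $M=I$.

**Lemma 1.** *Assume the size conditions of the tracing part, and let $t^2=\frac\alpha4\log p$. With probability tending to one, $\|X_k\|_2^2\le2m$ for all $k$, and some unit vector $u$ satisfies $\mathrm{sgn}(\hat\theta_k^d)\,u^TX_k\ge t/2$ for all $k\in\mathcal F$.*

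*Proof.* Let $r=Y-\tilde X\hat\theta$. By the optimality conditions for (1), $|\tilde X_k^Tr|\le\lambda/2$ for all $k$, and $\tilde X_k^Tr=\frac\lambda2\mathrm{sgn}(\hat\theta_k)$ when $\hat\theta_k\ne0$. Hence $r\neq0$ almost surely, and $\hat\theta^d_k$ has the sign of $\tilde X_k^Tr$. Moreover, every listed $k$ has $|\tilde X_k^Tr|$ at least as large as every unlisted one. Put $u=r/\|r\|_2$.

The sets $\{x:|v^Tx|\ge t\}$, for unit $v\in\mathbb R^m$, have VC dimension $O(m)$. For large $p$, each has Gaussian measure at least $p^{-\alpha/4}$. Apply the VC inequality to the $p$ columns, noting that $\sqrt{m/p}\le p^{-\alpha/2}$. With probability tending to one, every such set contains at least $p^{1-\alpha}$ columns, and all squared column norms lie in $[m/2,2m]$. Each listed $k$ then has $|u^TX_k|/\|X_k\|_2\ge t/\sqrt{2m}$, which gives the claim. ∎

**Proof of the tracing part.** Take $K=(\sqrt L\log p/m)^{1/2}\to\infty$. By Chebyshev's inequality, an outsider is declared a member with probability at most $2/K^2$.

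By rotation invariance, we may replace a member's features by $X^Tv$, where $v$ is an independent uniform unit vector. Then $Q=v^TX_{\mathcal F}X_{\mathcal F}^Tv$. On the event of Lemma 1, the matrix $X_{\mathcal F}X_{\mathcal F}^T$ has top eigenvalue $\lambda_1\ge|\mathcal F|t^2/4$ and trace at most $2m|\mathcal F|$.

Condition on the data and the list, and let $v_1$ be the component of $v$ along a top eigenvector. We can write
$$Q=Q'+(\lambda_1-Q')v_1^2,$$
where $Q'\ge0$ is independent of $v_1$ and has mean at most $4|\mathcal F|$. Thus $Q'\le\lambda_1/2$ with probability tending to one. Since the density of $v_1^2$ is decreasing, the miss probability is at most
$$o(1)+\mathbb P\Big(mv_1^2\le\frac{16Km}{t^2\sqrt L}\Big)=o(1).\qquad∎$$

**Proof of the sign part.** Consider $|\mathcal F|^{-1/2}\big|\sum_{k\in\mathcal F}\mathrm{sgn}(\hat\theta^d_k)x_k\big|$. For an outsider it has the law of $|g|$. For a member, on the event of Lemma 1, it stochastically dominates $|v_1|t\sqrt L/2$. This diverges in probability when $L\gg m/\log p$.

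Conversely, replace all messages longer than $L$ by one fixed symbol, which changes $\mathrm{Adv}$ by $o(1)$. The message then has entropy $O(L\log p)$. The rows are independent, and exchangeable given the message. So the mutual information between $z_1$ and the message is $O(L\log p/m)$, and Pinsker's inequality completes the proof. ∎

### C. Distribution of a Record Given the List

The next lemma is the stability result of [12], in the form we need for probability densities. We claim no novelty for it, and give a short proof in Appendix A for completeness.

**Lemma 2.** *Let $\nu$ be a density on $\mathbb R^d$. Let $\pi$ be a density on $\mathbb R^d\times\mathbb R^d$ that is invariant under all maps $(x,y)\mapsto(x\cos t+y\sin t,\,y\cos t-x\sin t)$. Then some $\Gamma\succ0$ satisfies*
$$\mathrm{TV}(\nu,\mathcal N(0,\Gamma))\le32\,\|\sqrt\pi-\sqrt{\nu\otimes\nu}\|_2 .$$

**Theorem 2.** *Let $m\ge4$. Let $W$ be a random $m\times d$ matrix whose law is invariant under $W\mapsto OW$ for all orthogonal $O$, with $\mathrm{KL}(\mathcal L(W)\|\gamma)\le H$. There is $k<\lfloor m/2\rfloor$ with the following property. Let $Z$ denote the first $k$ rows, and $\nu_Z$ the conditional law of any later row given $Z$. Then there are matrices $\Gamma(Z)\succ0$ such that*
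$$\mathbb E\,\mathrm{KL}(\nu_Z\|\gamma)\le\frac{2H}m,\qquad \mathbb E\,\mathrm{TV}\big(\nu_Z,\mathcal N(0,\Gamma(Z))\big)^2\le\frac{CH}{m^2}.$$

*Proof.* Let $\Delta_j=\mathbb E\,\mathrm{KL}(\mathcal L(z_{j+1}\mid z_1,\dots,z_j)\|\gamma)$. The chain rule gives $\sum_{j=0}^{m-1}\Delta_j\le H$. By exchangeability,
$$\Delta_{j+1}-\Delta_j=I(z_{j+1};z_{j+2}\mid z_1,\dots,z_j)\ge0 .$$
Hence $\Delta_j\le2H/m$ for $j\le\lfloor m/2\rfloor$, and some $k<\lfloor m/2\rfloor$ has $\Delta_{k+1}-\Delta_k\le CH/m^2$.

Given $Z$, the density $\pi_Z$ of the next two rows is rotation invariant, and $\mathbb E\,\mathrm{KL}(\pi_Z\|\nu_Z\otimes\nu_Z)=\Delta_{k+1}-\Delta_k$. The squared $L^2$ distance between square roots of densities is at most their KL divergence. Now apply Lemma 2, whose construction is measurable in $\nu$. ∎

### D. Averaging over Signs and Labels

Split the coordinates into a set $U$ and two classes $\mathcal C_1,\mathcal C_2$. Let $\mathcal G$ be the group generated by sign changes outside $U$ and permutations within each class. Write $\overline P$ for the average of a law $P$ over $\mathcal G$.

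**Theorem 3.** *Let $|\mathcal C_1|,|\mathcal C_2|\ge\ell\to\infty$ and $1\le\kappa=o(\sqrt\ell)$. Suppose $\Gamma\succ0$ satisfies*

- *(a) $\Phi(\Gamma)\le\kappa$;*
- *(b) $\max_{|J|\le\sqrt\ell}\|\Gamma_{U\cup J}-I\|\to0$;*
- *(c) $\mathrm{tr}(\Gamma_{\mathcal C_i}-I)=o(\sqrt{|\mathcal C_i|})$ for $i=1,2$.*

*Then $\mathrm{TV}\big(\overline{\mathcal N(0,\Gamma)},\ \mathcal N(0,\Gamma_U)\otimes\gamma\big)\to0$.*

The eigenvalues of $\Gamma$ can range from about $e^{-\kappa}$ to $\kappa$, and the $\chi^2$-divergence of the averaged law from $\gamma$ can be infinite. We therefore treat the coordinates in layers, according to how much they contribute to the dependence.

For $x\sim\mathcal N(0,R)$, where $R\succ0$ has unit diagonal, and a set $B$ of coordinates, define
$$\Psi(B)=\log\det\tfrac12\big(I+(R^{-1})_B\big),\qquad\Psi(\emptyset)=0.$$
Call $B$ *$\delta$-light* if $\Psi(B)-\Psi(B\setminus J)\le\delta|J|$ for every $J\subseteq B$. The next two lemmas are proved in Appendix B. All distances in them are in total variation.

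**Lemma 3.** *The function $\Psi$ is increasing and lies in $[0,\Phi(R)]$. There is an absolute constant $c_1>0$ such that the following hold whenever $B$ is $\delta$-light and $\delta\le c_1$.*

- *(i) Multiply the coordinates in $B$ by independent random signs. The resulting law is within $C\sqrt{\delta\Phi(R)}$ of $\mathcal L(x_{B^c})\otimes\gamma$.*
- *(ii) Let $D\subseteq B$ be split into pairs, and discard $x_{B\setminus D}$. Give $x_D$ independent random signs. Then independently insert each pair at a uniform position among its own $h-1$ fresh standard Gaussian pairs. The joint law of $x_{B^c}$ and this array is within $C\delta\sqrt{|D|/h}$ of $\mathcal L(x_{B^c})\otimes\gamma$.*

**Lemma 4.** *Let $\eta_1,\dots,\eta_b\in[-\frac15,\frac15]$ have mean $\bar\eta$. A uniform permutation of independent $\mathcal N(0,1+\eta_j)$ variables has law within $Cb^{-1/2}\sum_j\eta_j^2$ of $\mathcal N(0,(1+\bar\eta)I)$.*

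**Proof of Theorem 3.** Averaging over $\mathcal G$ contracts total variation. Its result is unchanged if we first apply any independent random element of $\mathcal G$. We may therefore apply such elements, replace the law by a nearby one, and add up the errors.

To *prune* a set at level $\delta$, repeatedly delete a subset that violates lightness. The result is $\delta$-light. The number of deleted coordinates is at most the decrease of $\Psi$ divided by $\delta$.

*Step 1: making most coordinates independent.* Let $\eta_j=\Gamma_{jj}-1$, and let $R$ be the correlation matrix of $\Gamma$. By (b), $\max_j|\eta_j|\to0$. Since $\Phi(\Gamma)=\Phi(R)+\sum_j\varphi(1+\eta_j)$, we have $\Phi(R)\le\kappa$ and $\sum_j\eta_j^2\le C\kappa$.

Prune $\mathcal C_1\cup\mathcal C_2$ at level $8\kappa/\ell$. This leaves a light set $B$ and deletes a set $\mathcal K$ with $|\mathcal K|\le\ell/8$. By Lemma 3(i), at cost $C\kappa/\sqrt\ell$ we may replace the law by
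$$\mathcal N(0,\Gamma_{U\cup\mathcal K})\otimes\bigotimes_{j\in B}\mathcal N(0,1+\eta_j).$$

*Step 2: balancing the variances.* Give each $j\in\mathcal K$ a distinct partner $j'\in B$ in the same class. Change the variance of $j'$ to $1-\eta_j$, and all other variances in $B$ to $1$.

Consider the $b\ge\frac78|\mathcal C_i|$ coordinates of $B\cap\mathcal C_i$. By (c), their old and new mean variances differ by $o(b^{-1/2})$. Applying Lemma 4 to both profiles shows that the change costs $C\kappa/\sqrt\ell+o(1)$. Each class now contains a *pool* of at least $3\ell/4$ unpaired standard Gaussians, independent of each other and of everything else.

Express each pair in the coordinates $(x_j\pm x_{j'})/\sqrt2$. Both have variance exactly $1$. Changing the sign of either one amounts to $(x_j,x_{j'})\mapsto\pm(x_{j'},x_j)$, which belongs to $\mathcal G$. Exchanging the pair with a pool pair of its class also belongs to $\mathcal G$. Hence the operations of Lemma 3(ii) are available in the new coordinates.

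*Step 3: hiding the pairs.* Let $\Gamma'$ be the covariance of $U$ and the rotated pairs. Marginalization decreases KL divergence, so $\Phi(\Gamma')\le C\kappa$. From now on, $\Psi$ refers to the correlation matrix of $\Gamma'$.

Let $B_{-1}$ be the set of paired coordinates, so that $|B_{-1}|\le\ell/4$. Put $\delta_i=c_12^{-i}$, and let $i_*$ be the first index with $\delta_{i_*}\le\kappa/\ell$. For $0\le i\le i_*$, obtain $B_i$ by pruning $B_{i-1}$ at level $\delta_i$, always deleting whole pairs. This at most doubles the bound on the number of deletions. Set $B_{i_*+1}=\emptyset$ and $D_i=B_i\setminus B_{i+1}$.

For $-1\le i<i_*$ we have $\delta_{i+1}|D_i|\le2(\Psi(B_i)-\Psi(B_{i+1}))$, and also $\delta_{i_*}|D_{i_*}|\le\kappa$. Therefore
$$|D_{-1}|\le C\kappa,\qquad\sum_{i=0}^{i_*}\delta_i|D_i|\le C\kappa .\tag{4}$$

Process the nonempty layers in the order $i=i_*,\dots,0$. When we reach $D_i$, the coordinates in $B_{i+1}$ have already been replaced by independent standard Gaussians. Apply Lemma 3(ii) to $D_i\subseteq B_i$ with $h=\lfloor\ell/(2|D_i|)\rfloor$, taking the fresh pairs from the pools. This makes $D_i$ independent standard Gaussian, and restores the pools, at cost $C\delta_i|D_i|/\sqrt\ell$. By (4), the total cost is $C\kappa/\sqrt\ell$.

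Only $U\cup D_{-1}$ remains. By (b) and (4), its covariance tends to $I$ in operator norm. So $D_{-1}$ is eventually $c_1$-light for this marginal law. One more application of Lemma 3(ii) removes it at cost $C\kappa/\sqrt\ell$. ∎

### E. Analysis of Privacy at the Server

We now prove the privacy part of Theorem 1. Let $U=T\cup\{p+1\}$ index the causal features and the noise. Note that $Y$ depends only on $W_U$.

*Step 1: typical lists.* For a possible list $A$, let
$$h(A)=-\log\mathbb P(\mathcal F\cap T=A\cap T,\ |\mathcal F|=|A|).$$
Then $\mathbb E\,h(\mathcal F)\le s_0+\log(p+1)=o(m)$. Given $W_U$, $\mathcal F\cap T$ and $|\mathcal F|$, the set $\mathcal F\setminus T$ is uniform, by permutation symmetry. Consequently,
$$H(A):=-\log\mathbb P(\mathcal F=A)\le|A\setminus T|\log p+h(A),\tag{5}$$
and $I(W_U;\mathcal F)\le\mathbb E\,h(\mathcal F)$. Since the rows are independent, $I((z_1)_U;\mathcal F)\le I(W_U;\mathcal F)/m\to0$.

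Consider the slabs $\{z:|w^Tz|\le1\}$, where $w$ is a unit vector supported on $U$ and at most $\sqrt L$ other coordinates. They have VC dimension $O(s_0+\sqrt L\log p)=o(m)$. Let $\Upsilon$ be the largest error of their empirical frequencies over the last $\lceil m/2\rceil$ rows. Then $\mathbb E\Upsilon\to0$.

By Markov's and Pinsker's inequalities, with probability tending to one the list lies in a family on which, uniformly,
$$|A|\le L,\quad h(A)=o(m),\quad\mathbb E[\Upsilon\mid\mathcal F=A]\to0,\quad\mathrm{TV}\big(\mathcal L((z_1)_U\mid\mathcal F=A),\gamma\big)\to0.\tag{6}$$
Fix any sequence of such lists, and condition on $\mathcal F=A$ from now on. By (3), it suffices to prove $\mathrm{TV}(\mathcal L(z_1),\gamma)\to0$.

The conditional law of $W$ is rotation invariant. Its density with respect to $\gamma$ is at most $e^H$, where $H=H(A)$, so its divergence is at most $H$. Let $\ell=|A\setminus T|$. Along a subsequence with bounded $\ell$, (5) gives $\mathrm{KL}(\mathcal L(z_1)\|\gamma)\le H/m\to0$, and we are done. So assume $\ell\to\infty$. Then (5) and $\sqrt L\log p=o(m)$ give
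$$H=o(m\sqrt\ell),\qquad H=o(m^2).\tag{7}$$

Let $\mathcal C_1=A\setminus T$ and $\mathcal C_2=[p]\setminus(A\cup T)$. Both have size at least $\ell$, and $\mathcal L(z_1)$ is $\mathcal G$-invariant. Take $\nu_Z$ and $\Gamma=\Gamma(Z)$ from Theorem 2. By (7),
$$\mathbb E\,\mathrm{TV}(\nu_Z,\mathcal N(0,\Gamma))\to0.\tag{8}$$
Choose $\kappa$ with $1+H/m\ll\kappa\ll\sqrt\ell$. We verify that (a)–(c) hold in probability.

*Step 2: condition (a).* Under $\mathcal N(0,\Gamma)$, the log-likelihood ratio against $\gamma$ has mean $\Phi(\Gamma)/2$ and variance $\frac12\|\Gamma-I\|_F^2$. Suppose $\Phi(\Gamma)\ge1$. By (2) and Cantelli's inequality, it exceeds $\Phi(\Gamma)/4$ with probability at least $c$. Under $\gamma$, the same event has probability at most $e^{-\Phi(\Gamma)/4}$.

Whenever the distance in (8) is at most $c/2$, data processing therefore gives
$$\mathrm{KL}(\nu_Z\|\gamma)\ge c\,\Phi(\Gamma)/8-\log2 .$$
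Theorem 2 now yields $\Phi(\Gamma)=O_P(1+H/m)$, which proves (a).

*Step 3: condition (b).* Given $Z$, each of the last $\lceil m/2\rceil$ rows has law $\nu_Z$. So on every slab of Step 1, the measures $\nu_Z$ and $\gamma$ differ by at most $\mathbb E[\Upsilon\mid Z]=o_P(1)$. Under $\mathcal N(0,\Gamma)$, the slab has probability $\mathbb P(|g|\le(w^T\Gamma w)^{-1/2})$. By (8), $w^T\Gamma w\to1$ in probability, uniformly in $w$. This is (b).

*Step 4: condition (c).* Fix a class $\mathcal C$ of size $b\ge\ell$, and let $Q=\|(z_1)_{\mathcal C}\|_2^2$. We compute the law of $Q$ in two ways.

Talagrand's transport inequality [20] states that a law with divergence at most $H$ from $\gamma$ can be coupled with $\gamma$ at mean squared distance at most $2H$. Couple $X_{\mathcal C}$ in this way with a standard Gaussian matrix $X'$, and put $\Delta=X_{\mathcal C}X_{\mathcal C}^T-X'X'^T$. Since $\|X'\|=O_P(\sqrt{m+b})$, (7) gives
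$$\|\Delta\|_F=O_P\big(\sqrt{(m+b)H}+H\big)=o_P(m\sqrt b).$$

By scale invariance, conditioning on the list does not change the law of the norms of the non-causal columns. Thus $\|X_{\mathcal C}\|_F^2$ and $\|X'\|_F^2$ are both $\chi^2_{mb}$, and $\mathrm{tr}\,\Delta=O_P(\sqrt{mb})$.

For an independent uniform unit vector $v$, the form $v^T\Delta v$ has conditional mean $\mathrm{tr}\,\Delta/m$ and conditional variance at most $2\|\Delta\|_F^2/m^2$. It is therefore $o_P(\sqrt b)$. Now $Q$ has the law of $v^TX_{\mathcal C}X_{\mathcal C}^Tv$, while $v^TX'X'^Tv\sim\chi_b^2$. Hence
$$(Q-b)/\sqrt{2b}\Rightarrow\mathcal N(0,1).\tag{9}$$

On the other hand, by (8) we may compute this limit under the mixture of the laws $\mathcal N(0,\Gamma)$. There $Q=\sum_i\lambda_ig_i^2$, where the $\lambda_i$ are the eigenvalues of $\Gamma_{\mathcal C}$ and the $g_i$ are i.i.d. and independent of $\Gamma$. By (2) and (a), $\sum_i(\lambda_i-1)^2=o_P(b)$. Thus
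$$\frac{Q-b}{\sqrt{2b}}=\frac{\mathrm{tr}(\Gamma_{\mathcal C}-I)}{\sqrt{2b}}+\frac{\sum_i(g_i^2-1)}{\sqrt{2b}}+o_P(1).$$
The first two terms on the right are independent, and the second tends in law to $\mathcal N(0,1)$. By (9), the characteristic function of the first tends to $1$ everywhere. This proves (c).

*Step 5: conclusion.* Conditions (a)–(c) hold with deterministic rates on events of probability tending to one. By (8), $\mathcal G$-invariance and Theorem 3, $\mathcal L(z_1)$ is within $o(1)$ of $\mathbb E[\mathcal N(0,\Gamma_U)]\otimes\gamma$. Taking the marginal on $U$ and using (6) shows that the first factor is within $o(1)$ of $\gamma$. This completes the proof of Theorem 1. ∎

## V. Conclusion

With independent Gaussian features, every symmetric selector can report $o((m/\log p)^2)$ indices without revealing membership. The debiased LASSO shows that this order cannot be improved, and that reporting signs reduces it to its square root.

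The guarantee is asymptotic and concerns a server that knows one record, so it is not differential privacy. It does not cover correlated designs or tuning by cross-validation, since these break the symmetries used in the proof.

## Appendix A. Stability of Maxwell's Characterization

**Proof of Lemma 2.** Let $P$ be the orthogonal projection that averages a function on $\mathbb R^d\times\mathbb R^d$ over the rotations. For a nonnegative unit vector $\psi\in L^2(\mathbb R^d)$, put $D=(I-P)\psi^{\otimes2}$, and call $\delta=\|D\|_2^2$ its defect. For $\psi=\sqrt\nu$ we have $\delta\le\|\sqrt\pi-\sqrt{\nu\otimes\nu}\|_2^2$. We may assume $\delta\le1/16$, since otherwise the claim is trivial. Write
$$\int D(\cdot,y)\psi(y)\,dy=\delta\psi-\eta,\qquad\eta\perp\psi,\qquad e=\|\eta\|_2^2\le\delta .$$

On three copies of $\mathbb R^d$, let $\mathcal H=\sum_{i<j}(I-P_{ij})$. Its nonzero spectrum is at least $5/4$, which is the gap of Kac's walk on three particles [21]. Indeed, in the degree $l\ge1$ representation of $SO(3)$, the $P_{ij}$ project onto three unit zonal harmonics. Their pairwise inner products equal the value of the $l$th Legendre polynomial at $0$, which lies in $[-\frac12,\frac38]$. So $\sum P_{ij}\preceq\frac74I$ there.

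Evaluating $\mathcal H^2\succeq\frac54\mathcal H$ at $\psi^{\otimes3}$ gives $3\delta+6(\delta^2+e)\ge\frac{15}4\delta$. Hence $e\ge\delta/16$.

Let $\psi'=(\psi+\eta)/\sqrt{1+e}$. It is nonnegative, because $\psi+\eta=\delta\psi+\int(P\psi^{\otimes2})(\cdot,y)\psi(y)\,dy$. Also $\|\psi'-\psi\|_2\le\sqrt\delta$, and
$$\langle P\psi^{\otimes2},\psi'^{\otimes2}\rangle\ge\frac{1-\delta+(2-\sqrt\delta)e}{1+e}\ge1-\delta+\frac e2 .$$
The left side is at most $\sqrt{(1-\delta)(1-\delta')}$, where $\delta'$ is the defect of $\psi'$. Thus $\delta'\le\delta-e\le\frac{15}{16}\delta$.

Iterating gives a nonnegative unit vector $\psi_\infty$ with defect zero and $\|\psi_\infty-\psi\|_2\le32\sqrt\delta$. Two independent samples from $\psi_\infty^2$ have a rotation invariant joint law. By Maxwell's theorem, applied to each one-dimensional projection, $\psi_\infty^2$ is a centered Gaussian density. Finally, $\mathrm{TV}(\psi^2,\psi_\infty^2)\le\|\psi-\psi_\infty\|_2$. ∎

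## Appendix B. Proof of Lemmas

We use the following consequence of convexity:
$$\min\Big(1,\frac{e^s-1}{e^t-1}\Big)\le\frac st\qquad(s\ge0,\ t>0).\tag{10}$$

**Lemma 5.** *There is an absolute constant $c_0\in(0,1/256]$ with the following property. Let $E$ be symmetric with $-I\prec E\preceq I/2$, and suppose $|E_{jj}|,(E^2)_{jj}\le\delta\le1$ for all $j$. For a vector $a$, put*
$$\Lambda=\Phi(I+E)+\|E\|_F^2+\sum_j|E_{jj}|+\|a\|_2^2,\qquad w=\delta\Lambda+\sum_j\min(a_j^4,c_0).$$
*Let $\chi^2$ be the $\chi^2$-divergence from $\gamma$ of $\mathcal N(a,I+E)$ averaged over all sign changes. Then $\chi^2\le e^{2\Lambda}$. If $w<c_0$, then $\chi^2\le Cw$.*

*Proof.* Let $f$ be the density of $\mathcal N(a,I+E)$ with respect to $\gamma$. Let $\varepsilon$ be a vector of random signs, and $S=\mathrm{diag}(\varepsilon)$. Then $1+\chi^2=\mathbb EK(S)$, where Gaussian integration gives
$$K(S)=\int f(x)f(Sx)\,d\gamma(x)=\det(I-(SE)^2)^{-1/2}\exp\big(a^T(I-SE)^{-1}Sa\big).$$
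By Cauchy–Schwarz, $K(S)\le K(I)$. Since $-\log(1-t^2)\le\varphi(1+t)+t^2$ on $(-1,\frac12]$, we have $K(I)\le e^{2\Lambda}$. This proves the first claim.

Now suppose $w<c_0$, so that $\sum_ja_j^4\le w$. Let $G=E^2\circ E^2\succeq0$ and
$$\rho^2=\|(SE)^2\|_F^2=\varepsilon^TG\varepsilon .$$
Schur's inequality gives $\|G\|\le\|E^2\|\max_j(E^2)_{jj}\le\delta$. Also $\mathrm{tr}\,G\le\delta\Lambda$. Comparing signs with Gaussians,
$$\mathbb Ee^{\rho^2/(4\delta)}\le\det(I-G/(2\delta))^{-1/2}\le e^{\Lambda/2}.$$
By Markov's inequality and (10), since $40\delta\Lambda<1$,
$$\mathbb E[K(S);\rho>\tfrac12]\le\frac{e^{5\Lambda/2}-1}{e^{1/(16\delta)}-1}\le40\,\delta\Lambda .\tag{11}$$

When $\rho\le\frac12$, the power series for the log-determinant gives
$$-\tfrac12\log\det(I-(SE)^2)\le\tfrac12\mathrm{tr}\big((SE)^2\big)+\tfrac12\rho^2 .$$
In this case $(I-SE)^{-1}=(I+SE)(I-(SE)^2)^{-1}$ has norm at most $4$. Expanding it to second order,
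$$a^T(I-SE)^{-1}Sa\le a^TSa+a^TSESa+4\|ESa\|_2^2 .$$
Hence $\log K(S)\le\sum_j\varepsilon_ja_j^2+\varepsilon^TQ\varepsilon$, where
$$Q=\tfrac12E\circ E+\tfrac12G+(E+4E^2)\circ aa^T .$$

We have $\mathrm{tr}\,Q\le C\delta\Lambda$. Both $\|E\circ E\|_F^2$ and $\|G\|_F^2$ are at most $\delta\Lambda$. Using $2a_j^2a_k^2\le a_j^4+a_k^4$, the last term of $Q$ has squared Frobenius norm at most $25\sum_ja_j^4$. So $\|Q\|_F^2\le Cw$.

The Hanson–Wright moment bound [22] gives $\mathbb Ee^{2\varepsilon^TQ\varepsilon}\le\exp(2\,\mathrm{tr}\,Q+C\|Q\|_F^2)$ whenever $\|Q\|_F\le c$. This condition holds if $c_0$ is small enough. Also $\mathbb E\exp(2\sum_j\varepsilon_ja_j^2)\le e^{2w}$. By Cauchy–Schwarz, $\mathbb E[K(S);\rho\le\frac12]\le e^{Cw}$. Adding (11) completes the proof. ∎

**Proof of Lemma 3.** Let $V=((R^{-1})_B)^{-1}$ be the conditional covariance of $x_B$ given $x_{B^c}$. Put $\tilde V=2V(I+V)^{-1}$ and $q_j=1-\tilde V_{jj}$. Then
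$$2q_j=(1-V_{jj})+\big[(V-I)^2(I+V)^{-1}\big]_{jj},\tag{12}$$
and both terms are nonnegative. Jacobi's complementary minor identity gives
$$\Psi(B)-\Psi(B\setminus J)=-\log\det\tilde V_J=\sum_{j\in J}q_j+\Phi(\tilde V_J)\ge0 .\tag{13}$$
So $\Psi$ is increasing. On the full set it equals $\log\det\frac{I+R}2-\log\det R$, which is at most $\Phi(R)$ by Hadamard's inequality.

Now let $B$ be $\delta$-light, so that $q_j\le\delta$. Define $I+E$ by capping the eigenvalues of $V$ at $3/2$. We can write $x_B=a+x'$, where $a$ is centered Gaussian and $x'\sim\mathcal N(0,I+E)$ is independent of $(a,x_{B^c})$. For $v>0$,
$$(v-\tfrac32)_+\le2\frac{(v-1)^2}{1+v},\qquad(\min(v,\tfrac32)-1)^2\le\frac52\,\frac{(v-1)^2}{1+v}.$$
Together with (12), these give
$$\mathrm{Var}(a_j)=-E_{jj}\le5q_j,\qquad(E^2)_{jj}\le5q_j .\tag{14}$$

Next, $I+E_J\succeq\tilde V_J/2$. So corresponding ordered eigenvalues $t$ of $I+E_J$ and $\tilde t$ of $\tilde V_J$ satisfy $t\ge\tilde t/2$. If $t\ge\frac14$, then $\varphi(t)\le C(t-1)^2$. Otherwise $\varphi(t)\le\varphi(\tilde t)+2$. Therefore
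$$\Phi(I+E_J)\le\Phi(\tilde V_J)+C\|E_J\|_F^2 .$$

Condition on $(a,x_{B^c})$. For each $J\subseteq B$, apply Lemma 5 to $\mathcal N(a_J,I+E_J)$ with parameter $5\delta$. Denote the resulting quantities by $\chi^2_J$, $\Lambda_J$ and $w_J$. The bounds above give
$$\Lambda_J\le C\big(\Psi(B)-\Psi(B\setminus J)\big)+\|a_J\|_2^2 .\tag{15}$$

*(i)* The squared conditional distance is at most $\min(1,\chi_B^2)\le Cw_B$. By (13)–(15), $\mathbb Ew_B\le C\delta\Psi(B)\le C\delta\Phi(R)$. Average over the conditioning.

*(ii)* Two independent placements put a given pair in the same position with probability $1/h$. Let $J$ be the union of the pairs for which this happens. Expanding the second moment of the likelihood ratio, and integrating out all other positions, shows that the conditional divergence of the array is exactly $\chi^2=\mathbb E_J\chi_J^2$.

The two bounds of Lemma 5 combine into
$$\chi_J^2\le Cw_J+\frac{\exp(2\Lambda_J+w_J/(5\delta))-1}{\exp(c_0/(5\delta))-1}.$$
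By (15) and lightness, $2\Lambda_J+w_J/(5\delta)\le\sum_{j\in J}\xi_j$, where
$$\xi_j=C\delta+3a_j^2+\min(a_j^4,c_0)/(5\delta).$$
Put $\Xi=h^{-1}\sum_{j\in D}(e^{2\xi_j}-1)$. The pairs enter $J$ independently, so $\mathbb E_J\exp(\sum_{j\in J}\xi_j)\le e^\Xi$. Also $\mathbb E_Jw_J\le5\delta\,\Xi$. By (10), $\min(1,\chi^2)\le C\delta\,\Xi$.

By (14), $a_j^2\le5\delta g^2$ for some standard normal $g$, so $\xi_j\le C\delta(1+g^4)$. Since $\min(a_j^4,c_0)\le a_j^2/16$, we also have $2\xi_j\le C+g^2/4$ when $c_1$ is small. Hence
$$\mathbb E(e^{2\xi_j}-1)\le\mathbb E[2\xi_je^{2\xi_j}]\le C\delta .$$
The mean squared conditional distance is therefore at most $C\delta^2|D|/h$. ∎

**Proof of Lemma 4.** Let $e_j=(\eta_j-\bar\eta)/(1+\bar\eta)$ and $s=\sum_je_j^2$. Then $|e_j|\le\frac12$, $\sum_je_j=0$ and $s\le2\sum_j\eta_j^2$. For a uniform permutation $\pi$, the divergence from $\mathcal N(0,(1+\bar\eta)I)$ satisfies
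$$1+\chi^2=\mathbb E\prod_j(1-e_je_{\pi(j)})^{-1/2}\le\mathbb E\exp\sum_j\Big(\tfrac12e_je_{\pi(j)}+e_j^2e_{\pi(j)}^2\Big).$$
Use Hölder's inequality to separate three sums: the linear terms with $e_j>0$, the linear terms with $e_j<0$, and the quadratic terms.

A uniformly permuted list is negatively associated [23]. In particular, the expectation of a product of nonnegative increasing functions of its separate entries is at most the product of their expectations. Apply this to the lists $(e_{\pi(j)})$, $(-e_{\pi(j)})$ and $(e^2_{\pi(j)})$, respectively. In each case, the factor for index $j$ has expectation at most $\exp(Ce_j^2s/b)$. Thus $1+\chi^2\le\exp(Cs^2/b)$, which gives the claim. ∎
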